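# Discretization as Regularization: Global Convergence of Diffusion Policy Improvement and a Sharp Limit on the Number of Denoising Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion actor trained by value-weighted regression is refitted on its own samples, so the discretization error of its sampler enters every later update. Existing guarantees treat this error as a cost and assume that all iterates cover the comparison policy. We show that the error stabilizes the iteration. Consider a geometric time grid with $T$ points, logarithmic range $L$, and a random offset. On this grid, the Euler–Maruyama sampler of the Schrödinger–Föllmer process contracts the Kullback–Leibler divergence from any smooth comparison law, up to an additive term, whatever the target.

This yields a threshold in $T$ that is sharp up to a constant. Let the critic be accurate and the drift error be $\sigma$-sub-Gaussian under the training law. If $T\le L/(8\sigma)$, the average optimality gap falls to $\widetilde O(d/T)$ within $O(T)$ updates, where $d$ is the action dimension. No coverage or regularity of the iterates is assumed. If $T\ge20L/\sigma$, errors of the same size can drive a nearly optimal policy to a constant gap. For uniform errors of size $\varepsilon$, the worst-case long-run gap is $\widetilde\Theta(d/T+\varepsilon^2T)$. A second threshold lies midway between the two standard noise variances of denoising diffusion models.

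## 1 Introduction

Diffusion policies can be improved without differentiating the critic. One draws actions from the current policy $\pi_k$, weights them by an estimated action value $\widehat Q_k$, and fits a drift by weighted denoising regression (Ma et al., 2025; Jiao et al., 2026). The regression targets

$$
\bar\pi_{k+1}(\mathrm da\mid s)\propto \exp\{\widehat Q_k(s,a)/\lambda\}\,\pi_k(\mathrm da\mid s). \tag{1.1}
$$

A numerical sampler with about $T$ steps turns the fitted drift into $\pi_{k+1}$, which supplies the actions for the next regression. In practice there are far more updates than sampler steps. The long-run behavior of this loop therefore determines the policy that is learned.

Jiao et al. (2026) analyze the loop for their Schrödinger–Föllmer Actor–Critic (SFAC). Their performance theorem rests on two assumptions about the realized iterates. Every target must dominate the comparison policy up to a fixed constant. Every iterate must also have a smooth density lying between two fixed multiples of the Gaussian density. The first assumption requires that good actions are never lost, and the second excludes convergence to a deterministic optimum.

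Under these assumptions, a larger $T$ only improves the bound. Yet in their ablation, refitting with unit weights destroys the policy, although the regression target is then the policy itself. This raises the question of what the sampler does to the iterates over many updates.

We show that it acts as an entropy regularizer. Let $\widehat\mu$ be the output of the Euler–Maruyama sampler for an arbitrary target $\mu$ with mean $m$. On a randomly offset geometric grid, every comparison law $\nu$ satisfies

$$
\mathbb E\,\mathrm{KL}(\nu\|\widehat\mu)\le(1-\kappa)\,\mathrm{KL}(\nu\|\mu)+\kappa\,\mathrm{KL}\big(\nu\,\|\,\mathcal N(m,I)\big)+\text{a last-step term}, \tag{1.2}
$$

where $\kappa\approx L/(2T)$. The factor $1-\kappa$ erases the initialization, restores mass to lost actions, and pays for the change of measure from training actions to optimal actions. These benefits disappear as $T\to\infty$, and we prove that the loop then loses its stability.

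### 1.1 Contributions

Write $H=(1-\gamma)^{-1}$ for the effective horizon.

- **A contraction inequality for the sampler.** Theorem 4.1 proves (1.2) with dimension-free coefficients and no smoothness or support condition on the target. It extends to learned drifts.

- **Global convergence without assumptions on the iterates.** Theorem 4.2 applies to general Markov decision processes. Its corollary bounds the long-run gap by
$$
O\big(H\lambda\,(dL^2/T+\varepsilon^2T/L)\big)
$$
plus the critic error. Here $\varepsilon$ is an exponential-moment norm of the drift error under the training actions. The burn-in is $O(T)$ updates, even after pretraining on a deterministic behavior policy.

- **Sharp thresholds.** For $\sigma$-sub-Gaussian errors, stability holds when $T\le L/(8\sigma)$ and fails when $T\ge20L/\sigma$. For uniform errors, the upper bound is tight in $H,\lambda,d,T,\varepsilon$, up to one factor $L$ in its first term. Exact simulation fails for every $\varepsilon>0$ (Theorem 4.3). Theorem 4.4 locates the corresponding threshold in the sampler's noise variance.

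### 1.2 Related Work

**Regularized policy improvement.** The closest work is Jiao et al. (2026), whose tilt, regression, and Euler scheme we keep. We change the time grid. Measuring errors under a comparison policy follows Agarwal et al. (2021). Explicit entropy regularization is known to give linear convergence and robustness to errors (Cen et al., 2022; Lan, 2023), whereas our algorithm contains no entropy term. Huang et al. (2026) study the loss and preservation of a base model's coverage in contextual bandits. In our error model, the initial divergence enters the burn-in only through its logarithm.

**Diffusion samplers.** Discretization bounds usually compare the output with the target and decrease with $T$ (Benton et al., 2024; Li and Yan, 2024; Conforti et al., 2025; Chen et al., 2026; Koike, 2026). They correspond to $\nu=\mu$ in (1.2). Our proof combines the variational bound (Ho et al., 2020), the mismatched-estimation formula of Verdú (2010), and a random grid shift (Cranley and Patterson, 1976). Kingma et al. (2021) use such a shift in training, and Shen and Lee (2019) randomize evaluation times to improve accuracy.

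Absorbing exponential-moment errors into a contraction is an idea of Yang and Wibisono (2022). Their contraction comes from a log-Sobolev inequality for the target. Ours comes from the discretization.

**Repeated refitting.** Khelifa et al. (2026) show that early stopping repeatedly smooths a recursively trained diffusion model, which is a linear effect. The Euler map is nonlinear in its target. Hurault et al. (2026) compute leading-order discretization errors for one sampling pass with a Gaussian target. Adding noise to prevent premature convergence is familiar from the cross-entropy method (Szita and Lőrincz, 2006).

Table 1 compares our guarantee with that of SFAC.

**Table 1.** Guarantees for $Q$-weighted bridge regression.

| | Jiao et al. (2026) | This paper |
|---|---|---|
| Coverage and regularity of iterates | Assumed | Not assumed |
| Dependence on the initial divergence $D_0$ after $k$ updates | $D_0/k$ | $e^{-ckL/T}D_0$ |
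| Drift error | Mean square, with sample rates | Exponential moment, taken as input |
| Time grid | Uniform | Geometric, random offset |
| Effect of increasing $T$ | Bound improves | Helps, then harms |
| Lower bounds | None | Matching up to a logarithm |

### 1.3 Outline

Section 2 fixes notation, and Section 3 describes the iteration. Section 4 states the results. Section 5 presents the lemmas behind them, and Section 6 concludes. The appendix contains complete proofs.

## 2 Preliminaries

### 2.1 Notation

Let $|\cdot|$ be the Euclidean norm, $e_1$ the first coordinate vector, and $\mathcal K=[-1,1]^d$. Write $\mathsf N_m=\mathcal N(m,I_d)$ and $\mathsf N=\mathsf N_0$. For $f=\mathrm d\nu/\mathrm d\mathsf N_m$, the relative Fisher information is

$$
\mathrm I(\nu|\mathsf N_m)=4\int|\nabla\sqrt f|^2\,\mathrm d\mathsf N_m,
$$

with weak derivatives. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

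### 2.2 Markov Decision Process

We consider a Markov decision process with a Borel state space, action space $\mathbb R^d$, rewards in $[0,1]$, discount $\gamma\in[0,1)$, and initial law $P_1$. A policy $\pi$ has state kernel $P^\pi$, value functions $V^\pi,Q^\pi\in[0,H]$, and return $J(\pi)=\int V^\pi\mathrm dP_1$.

We assume that a measurable map $s\mapsto a^*(s)\in\mathcal K$ is optimal at every state. Its values are $V^*$, $Q^*$, and $J^*$. The optimality gap of the $k$th iterate is

$$
G_k=J^*-J(\pi_k).
$$

### 2.3 Schrödinger–Föllmer Process

For a law $\mu$ on $\mathbb R^d$, let $\mathbb P^\mu$ be the law of a Brownian bridge $(X_t)_{t\in[0,1]}$ from $0$ to an endpoint $X_1\sim\mu$. Its drift is

$$
b^\mu(y,t)=\frac{\mathbb E^\mu[X_1\mid X_t=y]-y}{1-t},\qquad 0<t<1.
$$

When $\mu$ has a mean, we set $b^\mu(0,0)$ equal to it. We use two standard facts (Föllmer, 1986; Lehec, 2013; Koike, 2026, Section 2).

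**(F1)** For every $\mu$, the process $B^\mu_t=X_t-\int_0^tb^\mu(X_u,u)\,\mathrm du$ is a Brownian motion under $\mathbb P^\mu$, in the filtration $(\mathcal F_t)$ of $X$.

**(F2)** If $\mathrm I(\nu|\mathsf N)<\infty$ and $f=\mathrm d\nu/\mathrm d\mathsf N$, then $b^\nu(X_t,t)=\mathbb E^\nu[\nabla\log f(X_1)\mid\mathcal F_t]$ and $\mathrm{KL}(\nu\|\mathsf N)=\frac12\int_0^1\mathbb E^\nu|b^\nu(X_t,t)|^2\mathrm dt$.

For such a law $\nu$, put $g_m(t)=\mathbb E^\nu|b^\nu(X_t,t)-m|^2$. By (F2), the difference $g_m-g_0$ is constant in $t$, and

$$
\tfrac12\int_0^1g_m(t)\,\mathrm dt=\mathrm{KL}(\nu\|\mathsf N_m),\qquad g_m(t)\le \mathrm I(\nu|\mathsf N_m). \tag{2.1}
$$

## 3 Method

**Time grid.** Fix an integer $T\ge1$ and a number $L>0$. Draw $U$ uniformly from $(0,1)$ and set

$$
t_0=0,\qquad t_j=\phi\Big(\frac{j-1+U}{T}\Big)\quad(1\le j\le T),\qquad t_{T+1}=1,\qquad \phi(u)=\frac{1-e^{-Lu}}{1-e^{-L}}. \tag{3.1}
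$$

The $T+1$ steps have lengths $h_j=t_{j+1}-t_j$. Define

$$
\delta=\frac LT,\qquad \kappa=1-\frac{1-e^{-\delta}}{\delta}\le\frac\delta2,\qquad h_*=1-\phi(1-1/T)=\frac{e^\delta-1}{e^L-1}.
$$

**Euler–Maruyama sampling.** Given a drift $\widehat b$ and a parameter $v\in[0,1]$, start from $Y_0=0$ and iterate

$$
Y_{j+1}=Y_j+h_j\widehat b(Y_j,t_j)+\sqrt{\rho h_j}\,Z_j,\qquad \rho=e^{-(1-v)\delta}, \tag{3.2}
$$

with independent standard Gaussians $Z_j$. The output law is $\widehat\mu=\mathrm{Law}(Y_{T+1})$.

The main case is $v=1$, the ordinary Euler–Maruyama scheme. After rescaling, it is the sampler of Ho et al. (2020) with the larger of their two variances (Koike, 2026). Their smaller variance is $h_j(1-t_{j+1})/(1-t_j)$. This is close to $e^{-\delta}h_j$ away from the ends of the grid, so it corresponds to $v=0$. Intermediate values follow the interpolation of Nichol and Dhariwal (2021). We set

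$$
\theta=\tfrac14\,|v-\tfrac12|\,\delta,
$$

so that $\theta=L/(8T)$ when $v=1$.

**Drift error.** The error of $\widehat b$ for a target $\mu$, along the bridge to an action $a$, is

$$
\mathcal E(a)=\sum_{j=1}^Th_j\,\mathbb E_Z\Big|(\widehat b-b^\mu)\big(t_ja+\sqrt{t_j(1-t_j)}\,Z,\ t_j\big)\Big|^2. \tag{3.3}
$$

Its mean under $\mu$ is the excess risk of bridge regression at the positive grid times. We call the error *uniformly $\varepsilon$* if $\mathcal E\le\varepsilon^2$ everywhere. We call it *$\sigma$-sub-Gaussian* if $\int e^{\mathcal E/\sigma^2}\mathrm d\mu\le2$. The second condition refers only to the training law.

> **Algorithm 1. SFAC with a random grid offset.**
> For $k=0,1,\dots$:
> 1. Fit a critic $\widehat Q_k\le H$. It defines $\bar\pi_{k+1}$ through (1.1).
> 2. Draw a new independent offset $U$ and form the grid (3.1).
> 3. Fit $\widehat b_{k+1}(s,\cdot,\cdot)$ to the drift of $\bar\pi_{k+1}(\cdot\mid s)$ by weighted bridge regression. Project the initial value $\widehat b_{k+1}(s,0,0)$ onto $\mathcal K$.
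> 4. Let $\pi_{k+1}(\cdot\mid s)$ be the output law of (3.2).

We write $\mathcal E_k(s,a)$ for the error (3.3) in step 3. The performance guarantees below remain valid if the sampled actions are clipped to $\mathcal K$.

## 4 Theoretical Analysis

Section 4.1 treats one sampling pass. Section 4.2 bounds the performance of the iteration, and Section 4.3 gives the lower bounds.

### 4.1 Contraction by the Euler–Maruyama Sampler

**Theorem 4.1 (Sampler contraction).** *Let $\mu$ be any law on $\mathbb R^d$, and let $\mathrm I(\nu|\mathsf N)<\infty$.*

*(i) If $\mu$ has mean $m$, $\widehat b=b^\mu$, and $v=1$, then*

$$
\mathbb E\,\mathrm{KL}(\nu\|\widehat\mu)\le(1-\kappa)\,\mathrm{KL}(\nu\|\mu)+\kappa\,\mathrm{KL}(\nu\|\mathsf N_m)+\frac{h_*}2\,\mathrm I(\nu|\mathsf N_m).
$$

*(ii) Let $v>1/2$, $\delta\le2v-1$, and $\nu(\mathcal K)=1$. Let $\widehat b$ be any measurable drift with $\widehat b(0,0)\in\mathcal K$, possibly random and dependent on $U$. Then*

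$$
\mathbb E\,\mathrm{KL}(\nu\|\widehat\mu)\le(1-2\theta)\,\mathrm{KL}(\nu\|\mu)+\Omega(\nu)+\frac1\theta\,\mathbb E\!\int\mathcal E\,\mathrm d\nu,
$$

*where $\Omega(\nu)=\delta\{\mathrm{KL}(\nu\|\mathsf N)+(L+2)d\}+h_*\{\mathrm I(\nu|\mathsf N)+3d\}$.*

**Remark 4.1.** Only the comparison law needs to be regular, which is why no regularity of the iterates is required later. Apart from its last term, part (i) is the bound that would hold if the sampler returned the normalized geometric mean $\mu^{1-\kappa}\mathsf N_m^\kappa$. Composed with (1.1), that operation is mirror descent with a relative-entropy penalty of weight about $\lambda\kappa$.

### 4.2 Overall Policy-Performance Guarantee

Fix a comparison policy $\nu=(\nu_s)$ supported on $\mathcal K$. With $\bar\gamma=2\gamma/(1+\gamma)$, define its state occupancy

$$
\xi=(1-\bar\gamma)\sum_{n\ge0}\bar\gamma^nP_1(P^\nu)^n.
$$

Let $\mathbb E_\xi$ denote the average over $s\sim\xi$, and set

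$$
\beta=\mathbb E_\xi\Big[V^*(s)-\int Q^*(s,\cdot)\,\mathrm d\nu_s\Big],\qquad \bar\Omega=\mathbb E_\xi\,\Omega(\nu_s),\qquad D_k=\mathbb E_\xi\,\mathrm{KL}(\nu_s\|\pi_k(\cdot\mid s)).
$$

**Assumption 4.1 (Drift error).** For each $k$, at least one of the following holds:

$$
\text{(a)}\ \ \mathbb E\,\mathbb E_\xi\Big[\theta^2\log\int e^{\mathcal E_k/\theta^2}\,\mathrm d\bar\pi_{k+1}\Big]\le\varepsilon^2,\qquad\qquad \text{(b)}\ \ \mathbb E\,\mathbb E_\xi\int\mathcal E_k\,\mathrm d\nu_s\le\varepsilon^2.
$$

**Assumption 4.2 (Critic error).** For each $k$,

$$
\mathbb E\,\mathbb E_\xi\Big[3\int(\widehat Q_k-Q^{\pi_k})_+\,\mathrm d\pi_k+\int(Q^{\pi_k}-\widehat Q_k)_+\,\mathrm d\nu_s\Big]\le\varepsilon_Q.
$$

**Theorem 4.2 (Global convergence).** *Let $v>1/2$, $\delta\le2v-1$, and $\lambda\ge H^2$. Under Assumptions 4.1 and 4.2, every $k_0\ge0$ and $N\ge1/\theta$ satisfy*

$$
\frac1N\sum_{k=k_0}^{k_0+N-1}\mathbb E\,G_k\le5H\Big\{\beta+\varepsilon_Q+\lambda\Big(\bar\Omega+\frac{\varepsilon^2}\theta+e^{-\theta k_0}D_0\Big)\Big\}.
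$$

To obtain an explicit rate, we use a mild growth condition at the optimal action. Its constants enter only through logarithms.

**Assumption 4.3.** There are $\Lambda,\zeta>0$ such that $V^*(s)-Q^*(s,a)\le\Lambda\|a-a^*(s)\|_\infty^\zeta$ for all $s$ and all $a\in\mathcal K$.

Choose $L$ so that

$$
L\ge2\log(10dT),\qquad \Lambda(2e^{-L/2})^\zeta\le1/T. \tag{4.1}
$$

With $\ell=e^{-L/2}$ and $z=(1-\ell)a^*(s)$, take the comparison density

$$
\nu_s(a)=\prod_{i=1}^d\frac1\ell\cos^2\Big(\frac{\pi(a_i-z_i)}{2\ell}\Big)\mathbf 1\{|a_i-z_i|\le\ell\}. \tag{4.2}
$$

**Corollary 4.1 (Explicit rate).** *Suppose Assumption 4.3 and (4.1) hold, together with the conditions of Theorem 4.2 for the comparison policy (4.2). Let each $\pi_0(\cdot\mid s)$ be a mixture of laws $\mathcal N(z,qI)$ with $z\in\mathcal K$ and $h_*\le q\le1$. Then, for $k_0\ge2L/\theta$ and $N\ge1/\theta$,*

$$
\frac1N\sum_{k=k_0}^{k_0+N-1}\mathbb E\,G_k\le5H\Big\{\frac{13\lambda dL^2}{T}+\frac{\lambda\varepsilon^2}{\theta}+\varepsilon_Q\Big\}.
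$$

*For $v=1$, the burn-in is $16T$ updates, and the following hold.*

*(i) If the drift errors are $\sigma$-sub-Gaussian and $T\le L/(8\sigma)$, the average gap is $\lesssim H(\lambda dL^2/T+\varepsilon_Q)$.*

*(ii) If the drift errors are uniformly $\varepsilon$, the average gap is $\lesssim H(\lambda dL^2/T+\lambda\varepsilon^2T/L+\varepsilon_Q)$.*

**Remark 4.2.** The condition on $\pi_0$ holds for any Euler policy on the unshifted grid $\phi(j/T)$ whose final denoised action lies in $\mathcal K$. It places no requirement on the offline actions.

The drift error may also be measured under a training state law $\xi'$. Suppose $\mathrm d\xi/\mathrm d\xi'\le C$, $\sigma\le\theta$, and $\mathbb E_{\xi'}\int e^{\mathcal E_k/\sigma^2}\mathrm d\bar\pi_{k+1}\le2$. Jensen's inequality then gives Assumption 4.1(a) with $\varepsilon^2=\sigma^2\log(2C)$.

**Remark 4.3.** The results propagate errors and do not bound them in terms of sample size. An exponential moment is stronger than a mean square: it lets the squared error grow only like the logarithm of an action's rarity. Assumption 4.2 also requires the critic to be informative about near-optimal actions. What is removed is the coverage and regularity of the iterates, namely Assumptions 4.4 and 4.5 of Jiao et al. (2026).

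### 4.3 Lower Bounds and Sharp Thresholds

All lower bounds use one test problem. It has a single state, any discount $\gamma$, and

$$
r(a)=\big(1-|a|^2/2\big)_+,\qquad \widehat Q_k(a)=1-|a|^2/2+\gamma V^{\pi_k}. \tag{4.3}
$$

The resulting tilt is exact for the quadratic reward, and the truncation only keeps rewards in $[0,1]$. Assumption 4.3 holds with $\Lambda=d/2$ and $\zeta=2$. Under (4.1), Assumption 4.2 holds with $\varepsilon_Q=0$, because $\widehat Q_k\le Q^{\pi_k}$ with equality on the support of (4.2).

**Theorem 4.3 (Too many denoising steps).** *Consider (4.3) with $\lambda\ge1$.*

*(i) Run Algorithm 1 with $v=1$ under (4.1). Let $\sigma\le1$ and $T\ge20L/\sigma$. Start from $\mathcal N(0,q_0I)$ with any $q_0\in(0,1]$. There are $\sigma$-sub-Gaussian drift errors for which, almost surely,*
$$
\liminf_kG_k\ge H/48.
$$

*(ii) Run Algorithm 1 with $v=1$ under (4.1), and let $T\ge\lambda L$. Start from $\mathcal N(0,\lambda\delta I)$. There are uniformly $\varepsilon$ drift errors for which*
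$$
\liminf_kG_k\gtrsim H\min\{1,\ \lambda dL/T+\lambda\varepsilon^2T/L\}.
$$

*(iii) Use Euler–Maruyama on the fixed uniform grid $j/T$ of SFAC, with $T\ge4\lambda$. There are a centered Gaussian start and uniformly $\varepsilon$ drift errors for which*
$$
\liminf_kG_k\gtrsim H\min\{1,\ d\sqrt{\lambda/T}+\lambda^{3/2}\varepsilon^2\sqrt T\}.
$$
*With exact simulation of the fitted diffusion, the lower bound is $H/48$ for every $\varepsilon>0$.*

*(iv) Use any fixed sampler that maps the drift of $\mathcal N(m,qI)$ to $\mathcal N(m,\Psi(q)I)$, where $\Psi:(0,1]\to(0,1]$ is nondecreasing. There are a Gaussian start and uniformly $\varepsilon$ drift errors for which*
$$
\inf_kG_k\gtrsim H\min\{1,\lambda\varepsilon\sqrt d\}.
$$

**Remark 4.4.** Corollary 4.1(i) and Theorem 4.3(i) show that the largest stable number of steps is $\Theta(L/\sigma)$.

For uniform errors, taking $T\asymp\sqrt d\,L^{3/2}/\varepsilon$ in Corollary 4.1(ii) gives a gap of order $H\lambda\varepsilon\sqrt{dL}$. No sampler in part (iv) improves on this by more than a factor $\sqrt L$, however accurate it is.

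In parts (ii)–(iv), the fit misplaces the mean by at most $\varepsilon$ standard deviations. The drift error is then constant in space, so its size is the same under every law. Its square also integrates to at most $\varepsilon^2$ in continuous time.

**Theorem 4.4 (Too little noise).** *Consider (4.3) with $\lambda\ge1$. Run Algorithm 1 with $v<1/2$ and $\delta\le1-2v$, starting from $\mathcal N(e_1,q_0I)$ with $q_0\in(0,1]$. With exact drifts,*

$$
G_k\ge\frac H{48}\exp\Big\{-\frac{2(q_0+kh_*)}{\lambda\theta}\Big\}.
$$

*If $q_0=h_*$ and $\lambda\varepsilon\ge\sqrt{h_*/\theta}$, there are uniformly $\varepsilon$ drift errors for which $G_k\ge H/48$ for all $k$.*

**Remark 4.5.** For fixed $v\ne1/2$ and $L\ge1$, the ratio $h_*/\theta$ has order $e^{-L}$. From the start $\mathcal N(e_1,h_*I)$, convergence therefore takes $O(T)$ updates when $v>1/2$, and at least a multiple of $\lambda e^L$ updates when $v<1/2$. The choice $L=T^{1/3}$ makes the separation superpolynomial. All of these samplers have the same continuous-time limit.

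## 5 Proof Sketches

### 5.1 Proof Sketch of Theorem 4.1

We compare the sampler with the bridge process of $\nu$, rather than with that of its target.

**Lemma 5.1 (Fixed grid).** *Let $\mathrm I(\nu|\mathsf N)<\infty$. Suppose $\rho=1$, or $\rho<1$ and $\nu(\mathcal K)=1$. For every grid and every drift $\widehat b$,*

$$
\begin{aligned}
\mathrm{KL}(\nu\|\widehat\mu)\le{}&\frac12\int_0^1g_0-\frac12\sum_{j=0}^Th_jg_0(t_j)+\frac1{2\rho}\sum_{j=0}^Th_j\,\mathbb E^\nu\big|(b^\nu-\widehat b)(X_{t_j},t_j)\big|^2\\
&+\frac{d(T+1)}2\Big(\frac1\rho-1+\log\rho\Big).
\end{aligned}
$$

For an exact drift, the target enters through a Riemann sum of

$$
e(t)=\mathbb E^\nu\big|(b^\nu-b^\mu)(X_t,t)\big|^2.
$$

**Lemma 5.2 (Mismatched drift energy).** *For all laws $\nu$ and $\mu$, we have $\frac12\int_0^1e(t)\,\mathrm dt\le\mathrm{KL}(\nu\|\mu)$.*

The random offset converts the sum into an integral without requiring any smoothness of $e$.

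**Lemma 5.3 (Offset averaging).** *There is a function $w$ with $0\le w\le1-\kappa$ on $(0,1)$ and $w=1-\kappa$ on $(0,1-h_*]$ such that every measurable $F\ge0$ satisfies*

$$
\mathbb E\sum_{j=1}^Th_jF(t_j)=\int_0^1wF.
$$

*In particular, $\mathbb E\,h_0=\int_0^1(1-w)\le\kappa+h_*$.*

The weight is below one because the steps shrink: the step following a grid point is shorter than the local spacing of the grid. This deficit is the contraction.

### 5.2 Proof Sketch of Theorem 4.2

Let $\bar D_{k+1}=\mathbb E_\xi\,\mathrm{KL}(\nu_s\|\bar\pi_{k+1}(\cdot\mid s))$. The next lemma adapts the small-loss argument for exponential weights (Freund and Schapire, 1997). It does not require monotone improvement.

**Lemma 5.4 (Progress of the tilt).** *If $\lambda\ge H^2$ and Assumption 4.2 holds, then*

$$
\mathbb E\,\bar D_{k+1}\le\mathbb E\,D_k-\frac{\mathbb E\,G_k}{2H\lambda}+\frac{\beta+\varepsilon_Q}\lambda.
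$$

Half of the contraction $2\theta$ pays for moving the drift error from $\bar\pi_{k+1}$ to $\nu$. The other half keeps $\mathbb E D_k$ bounded. Telescoping then gives the theorem.

### 5.3 Proof Sketch of Theorems 4.3 and 4.4

In the test problem all iterates are Gaussian. Put $\Gamma_q(t)=1-(1-q)t$.

**Lemma 5.5 (Gaussian targets).** *For $q\in(0,1)$, the drift of $\mathcal N(m,qI)$ is*
$$
b_{m,q}(y,t)=\frac{m-(1-q)y}{\Gamma_q(t)}.
$$
*On any grid, (3.2) with this drift outputs $\mathcal N(m,\rho\Psi(q)I)$. Here $q\le\Psi(q)\le1$, and $\Psi(q)$ is at least the length of the last step. Moreover:*

*(a) On the grid (3.1) with $\delta\le1$, every offset gives $\Psi(q)\le\frac{1+e^\delta}2q+h_*$. If $q\le1/3$, it also gives $\Psi(q)\ge(1+\delta/32)q$.*

*(b) On the grid $j/T$, we have $(1-q^2)/(2T)\le\Psi(q)-q\le1/T$.*

*(c) Moving $m$ by at most $\varepsilon\sqrt q$ gives $\mathcal E\le\varepsilon^2$. In one dimension, replacing $q$ by $(1-\alpha)q$ gives*
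$$
\mathcal E(a)\le\frac{\alpha^2}{(1-\alpha)^2}\Big\{1+\frac{(a-m)^2}q\Big\}.
$$
*Both bounds remain true if the term $j=0$ is included in (3.3).*

In each update, the tilt moves the mean toward the optimum by about $qm/\lambda$. An error can move it away by $\varepsilon\sqrt q$, so errors dominate once $q$ is small. The Euler scheme holds $q$ near $\lambda\delta$, unless the fit or the noise factor removes variance faster than the scheme adds it.

## 6 Conclusion

When a diffusion policy is refitted on its own samples, Euler–Maruyama discretization acts as a relative-entropy regularizer of strength about $\lambda L/(2T)$. This gives global convergence without assumptions on the iterates. It also limits the number of denoising steps: the sampler must remain coarse enough to absorb the regression error.

Our upper bounds use the random offset, require $\lambda\ge H^2$, and control averages over windows rather than the last iterate. Whether the contraction holds on a fixed geometric grid is open. So is the remaining factor $L$ between Corollary 4.1(ii) and Theorem 4.3(ii).

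## Appendix

Appendix A proves the sampler inequality, Appendix B the performance guarantee, and Appendix C the lower bounds.

## A Proofs for the Sampler

### A.1 Proof of Lemma 5.1

We may assume that the right-hand side is finite. Consider three laws of the grid values: $R$ under $\mathbb P^\nu$, $W$ under Wiener measure, and $S$ under (3.2). Since $\mathrm dR/\mathrm dW=(\mathrm d\nu/\mathrm d\mathsf N)(X_1)$, we have $\mathrm{KL}(R\|W)=\frac12\int g_0$.

Put $\Delta_j=X_{t_{j+1}}-X_{t_j}$, and let a subscript $j$ on a drift denote evaluation at $(X_{t_j},t_j)$. Data processing and the Gaussian transition densities of $W$ and $S$ give

$$
\mathrm{KL}(\nu\|\widehat\mu)\le\mathrm{KL}(R\|S)=\frac12\int_0^1 g_0+\sum_{j=0}^T\Big\{\frac{\mathbb E^\nu|\Delta_j-h_j\widehat b_j|^2}{2\rho h_j}-\frac{\mathbb E^\nu|\Delta_j|^2}{2h_j}+\frac d2\log\rho\Big\}.
$$

The bridge structure gives $\mathbb E^\nu[\Delta_j\mid X_{t_j}]=h_jb^\nu_j$. With $v_j=\mathbb E^\nu|\Delta_j-h_jb_j^\nu|^2$, orthogonality yields

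$$
\mathbb E^\nu|\Delta_j-h_j\widehat b_j|^2=v_j+h_j^2\,\mathbb E^\nu|b_j^\nu-\widehat b_j|^2,\qquad \mathbb E^\nu|\Delta_j|^2=v_j+h_j^2g_0(t_j).
$$

The terms in $v_j$ contribute $(\rho^{-1}-1)v_j/(2h_j)$, which vanishes when $\rho=1$. If $\nu(\mathcal K)=1$, then

$$
v_j\le\operatorname{tr}\operatorname{Cov}(\Delta_j)=dh_j(1-h_j)+h_j^2\operatorname{tr}\operatorname{Cov}(\nu)\le dh_j.
$$

Substitution proves the lemma. ∎

### A.2 Proof of Lemma 5.2

This is one direction of the formula of Verdú (2010). We include a proof that needs no moments.

Assume $\mathrm{KL}(\nu\|\mu)<\infty$. The two path laws have the same bridges, so $\mathbb P^\nu\ll\mathbb P^\mu$ and $\mathrm{KL}(\mathbb P^\nu\|\mathbb P^\mu)=\mathrm{KL}(\nu\|\mu)$. Let $u_t=(b^\nu-b^\mu)(X_t,t)$ and $u^n_t=u_t\mathbf 1\{|u_t|\le n\}$, and define

$$
M_n=\int_0^1u^n_t\cdot\mathrm dB^\mu_t-\frac12\int_0^1|u^n_t|^2\,\mathrm dt.
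$$

The integrand is bounded, so $\mathbb E^\mu e^{M_n}=1$ by (F1). Under $\mathbb P^\nu$ we have $\mathrm dB^\mu_t=\mathrm dB_t^\nu+u_t\,\mathrm dt$. The Donsker–Varadhan inequality therefore gives

$$
\frac12\,\mathbb E^\nu\int_0^1|u_t^n|^2\,\mathrm dt=\mathbb E^\nu M_n\le\mathrm{KL}(\nu\|\mu).
$$

Let $n\to\infty$ and apply monotone convergence. ∎

### A.3 Proof of Lemma 5.3

Let $h(u)=\phi(\min\{u+1/T,1\})-\phi(u)$. The point $u_j=(j-1+U)/T$ is uniform on $((j-1)/T,j/T)$, and $h_j=h(u_j)$. Hence

$$
\mathbb E\sum_{j=1}^Th_jF(t_j)=T\int_0^1h(u)F(\phi(u))\,\mathrm du=\int_0^1wF,\qquad w(\phi(u))=\frac{Th(u)}{\phi'(u)}.
$$

For all real $u$, direct calculation gives $\phi(u+1/T)-\phi(u)=(1-\kappa)\phi'(u)/T$. Thus $w\le1-\kappa$, with equality for $u\le1-1/T$. The last claim follows by taking $F=1$. ∎

### A.4 Proof of Theorem 4.1

By Lemma 5.3, $1-w\le\kappa+\mathbf 1_{(1-h_*,1)}$. Together with (2.1) and Lemma 5.2, this gives, for every $m$,

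$$
\frac12\int_0^1(1-w)g_m\le\kappa\,\mathrm{KL}(\nu\|\mathsf N_m)+\frac{h_*}2\mathrm I(\nu|\mathsf N_m),\qquad \frac12\int_0^1we\le(1-\kappa)\,\mathrm{KL}(\nu\|\mu). \tag{A.1}
$$

**Part (i).** Since $g_m-g_0$ is constant and $\sum_jh_j=1$, we may replace $g_0$ by $g_m$ in the first two terms of Lemma 5.1. The two terms with $j=0$ then cancel, because $\widehat b(0,0)=m$. What remains is

$$
\mathrm{KL}(\nu\|\widehat\mu)\le\frac12\int_0^1g_m-\frac12\sum_{j=1}^Th_jg_m(t_j)+\frac12\sum_{j=1}^Th_je(t_j).
$$

Take expectations using Lemma 5.3, and apply (A.1).

**Part (ii).** The hypotheses imply $\delta\le1$, $\theta\le1/8$, $(1-v)\delta\le1/8$, and $\delta^2\le8\theta$. We bound the expectation of each part of Lemma 5.1.

After discarding $-h_0g_0(0)/2$, the first two terms contribute at most $\delta\,\mathrm{KL}(\nu\|\mathsf N)+h_*\mathrm I(\nu|\mathsf N)$, by (A.1).

The last term is at most $dT\delta^2=dL\delta$, because $e^x-1-x\le x^2$ on $[0,1]$.

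At $j=0$, both drifts lie in $\mathcal K$. This term contributes at most $2d(\kappa+h_*)/\rho\le2d\delta+3dh_*$. The three bounds so far sum to $\Omega(\nu)$.

For $j\ge1$, use

$$
|b^\nu-\widehat b|^2\le(1+\theta)|b^\nu-b^\mu|^2+(1+\theta^{-1})|b^\mu-\widehat b|^2.
$$

The second part contributes at most $\theta^{-1}\mathbb E\int\mathcal E\,\mathrm d\nu$, since $(1+\theta)/(2\rho)\le1$. By (A.1), the first contributes at most $(1+\theta)(1-\kappa)\rho^{-1}\mathrm{KL}(\nu\|\mu)$. Using $\sinh x\le xe^{x^2/6}$ for $x\ge0$,

$$
\frac{1-\kappa}\rho=e^{-4\theta}\,\frac{\sinh(\delta/2)}{\delta/2}\le e^{-4\theta+\delta^2/24}\le e^{-11\theta/3}.
$$

Finally, $(1+\theta)e^{-11\theta/3}\le e^{-8\theta/3}\le1-2\theta$ for $\theta\le1/8$. ∎

## B Proof of the Overall Performance Bound

### B.1 Proof of Lemma 5.4

Write $Q=Q^{\pi_k}$ and $\Delta=V^*-V^{\pi_k}\ge0$, and fix a state. From (1.1),

$$
\mathrm{KL}(\nu_s\|\bar\pi_{k+1})=\mathrm{KL}(\nu_s\|\pi_k)+\frac1\lambda\int(V^*-\widehat Q_k)\,\mathrm d\nu_s+\log\int e^{(\widehat Q_k-V^*)/\lambda}\,\mathrm d\pi_k. \tag{B.1}
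$$

The Bellman equations give $\int(Q^*-Q)\,\mathrm d\nu_s=\gamma P^\nu\Delta$. Therefore

$$
\int(V^*-\widehat Q_k)\,\mathrm d\nu_s\le\int(V^*-Q^*)\,\mathrm d\nu_s+\gamma P^\nu\Delta+\int(Q-\widehat Q_k)_+\,\mathrm d\nu_s.
$$

For the last term of (B.1), put $x=(V^*-Q)/\lambda$. Since $0\le Q\le V^*\le H$ and $\lambda\ge H^2$, we have $0\le x\le1-\gamma$. Hence

$$
e^{-x}\le1-x+\frac{x^2}2\le1-\frac{1+\gamma}2\,x.
$$

Also $(\widehat Q_k-V^*)/\lambda\le1$, so

$$
e^{(\widehat Q_k-V^*)/\lambda}\le e^{-x}+\frac3\lambda(\widehat Q_k-Q)_+.
$$

Integrating against $\pi_k$ and using $\log y\le y-1$ gives

$$
\lambda\log\int e^{(\widehat Q_k-V^*)/\lambda}\,\mathrm d\pi_k\le-\frac{1+\gamma}2\,\Delta+3\int(\widehat Q_k-Q)_+\,\mathrm d\pi_k.
$$

Finally, the identity $\xi=(1-\bar\gamma)P_1+\bar\gamma\,\xi P^\nu$ implies

$$
\mathbb E_\xi\Big[\frac{1+\gamma}2\,\Delta-\gamma P^\nu\Delta\Big]=\frac{1+\gamma}2(1-\bar\gamma)\int\Delta\,\mathrm dP_1=\frac{G_k}{2H}.
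$$

Average (B.1) over $\xi$ and take expectations. ∎

### B.2 Proof of Theorem 4.2

We may assume that the right-hand side is finite. The Donsker–Varadhan inequality gives, at each state,

$$
\int\mathcal E_k\,\mathrm d\nu_s\le\theta^2\,\mathrm{KL}(\nu_s\|\bar\pi_{k+1})+\theta^2\log\int e^{\mathcal E_k/\theta^2}\,\mathrm d\bar\pi_{k+1}.
$$

Either form of Assumption 4.1 therefore implies

$$
\mathbb E\,\mathbb E_\xi\int\mathcal E_k\,\mathrm d\nu_s\le\varepsilon^2+\theta^2\,\mathbb E\bar D_{k+1}.
$$

The new offset is independent of $\bar\pi_{k+1}$. We may thus condition on $\bar\pi_{k+1}$ and apply Theorem 4.1(ii) at each state. Clipping to $\mathcal K$ fixes $\nu_s$, so it cannot increase the divergence. We obtain

$$
\mathbb E\,D_{k+1}\le(1-\theta)\,\mathbb E\,\bar D_{k+1}+\bar\Omega+\varepsilon^2/\theta.
$$

Put $B=(\beta+\varepsilon_Q)/\lambda+\bar\Omega+\varepsilon^2/\theta$. Lemma 5.4 gives

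$$
\mathbb E\,D_{k+1}+\frac{1-\theta}{2H\lambda}\,\mathbb E\,G_k\le(1-\theta)\,\mathbb E\,D_k+B. \tag{B.2}
$$

Since $G_k\ge0$, induction yields $\mathbb E D_k\le e^{-\theta k}D_0+B/\theta$. Summing (B.2) over the window gives

$$
\frac{1-\theta}{2H\lambda}\sum_{k=k_0}^{k_0+N-1}\mathbb E\,G_k\le e^{-\theta k_0}D_0+\frac B\theta+NB.
$$

Divide by $N$, and use $N\theta\ge1$ and $4/(1-\theta)\le5$. ∎

### B.3 Proof of Corollary 4.1

The density (4.2) is supported in $\mathcal K$, within sup-distance $2\ell$ of $a^*(s)$. Thus $\beta\le1/T$ by (4.1).

This density is at most $\ell^{-d}$, and its Lebesgue Fisher information is $\pi^2d/\ell^2$. Hence

$$
\mathrm{KL}(\nu_s\|\mathsf N)\le\frac{d(L+3)}2,\qquad \mathrm I(\nu_s|\mathsf N)=\frac{\pi^2d}{\ell^2}-2d+\int|a|^2\mathrm d\nu_s\le10de^L.
$$

Because $L\ge4$ and $\delta\le1$, we have $h_*\le3\delta e^{-L}$. It follows that

$$
\bar\Omega\le\delta d\,(1.5L+35)\le11dL^2/T.
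$$

For $a\in\mathcal K$, the assumption on $\pi_0$ gives $-\log\pi_0(a\mid s)\le2d/h_*+d$. Since $1/h_*\le Te^L$, we obtain $D_0\le4dTe^L$. If $\theta k_0\ge2L$, then

$$
e^{-\theta k_0}D_0\le4dTe^{-L}\le d/T.
$$

Substitution in Theorem 4.2 proves the main bound.

Now let $v=1$, so that $\theta=L/(8T)$. In case (i), $\sigma\le\theta$, and Jensen's inequality gives

$$
\int e^{\mathcal E_k/\theta^2}\mathrm d\bar\pi_{k+1}\le2^{\sigma^2/\theta^2}.
$$

Assumption 4.1(a) therefore holds with $\varepsilon=\sigma$, and $\sigma^2/\theta\le\theta\le dL^2/T$. In case (ii), Assumption 4.1 is immediate. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Lemma 5.5

Gaussian conditioning gives $\mathbb E[X_1\mid X_t=y]=m+q(y-tm)/\Gamma_q(t)$, which yields the drift. Write $\Gamma_j=\Gamma_q(t_j)$. The recursion (3.2) becomes

$$
\frac{Y_{j+1}}{\Gamma_{j+1}}=\frac{Y_j}{\Gamma_j}+\frac{h_jm}{\Gamma_j\Gamma_{j+1}}+\frac{\sqrt{\rho h_j}}{\Gamma_{j+1}}Z_j.
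$$

Telescoping $1/\Gamma_{j+1}-1/\Gamma_j$ gives

$$
\sum_j\frac{h_j}{\Gamma_j\Gamma_{j+1}}=\frac1q. \tag{C.1}
$$

Since $\Gamma_q(1)=q$, the output has mean $m$. Put $z_j=q/\Gamma_j$, which increases from $q$ to $1$. The output variance is $\rho\Psi(q)$, where

$$
\Psi(q)=\sum_jh_jz_{j+1}^2=q+\sum_jh_jz_{j+1}(z_{j+1}-z_j). \tag{C.2}
$$

The second equality uses (C.1). The general bounds on $\Psi$ follow. Part (b) follows by comparing the last sum with $\int_q^1z\,\mathrm dz$.

**Part (a).** Let $\tau=1/(e^L-1)$. Then $1-\phi(u)+\tau=\tau e^{L(1-u)}$, so

$$
h_j\le(e^\delta-1)(1-t_{j+1})+h_*.
$$

Also $(1-t_j)z_j=q(1-z_j)/(1-q)$. A right Riemann sum of $1-z$ is at most its integral, so (C.2) gives

$$
\Psi(q)-q\le\frac{(e^\delta-1)q}{1-q}\int_q^1(1-z)\,\mathrm dz+h_*\le\frac{e^\delta-1}2\,q+h_*.
$$

For the lower bound, note that

$$
h_jz_{j+1}=\frac{\Gamma_j(z_{j+1}-z_j)}{1-q}\ge q(z_{j+1}-z_j).
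$$

Thus $\Psi(q)-q\ge q\sum_j(z_{j+1}-z_j)^2$.

If $q\le1/3$, the function $q/\Gamma_q(t)$ rises from $1/3$ to $2/3$ while $1-t$ falls by a factor $4$. Over this interval, $1-t+\tau$ falls by a factor at most $4$. The interval therefore meets at most $\delta^{-1}\log4+2\le3.4/\delta$ steps. Cauchy–Schwarz gives

$$
\sum_j(z_{j+1}-z_j)^2\ge\frac19\cdot\frac\delta{3.4}\ge\frac\delta{32}.
$$

**Part (c).** By (C.1), $\sum_jh_j/\Gamma_j^2\le1/q$. Moving the mean by $x$ changes the drift by $x/\Gamma_q(t)$, which proves the first bound.

For the second, let $q'=(1-\alpha)q$. Then

$$
|b_{m,q'}-b_{m,q}|=\frac{\alpha q\,|y-tm|}{\Gamma_q\Gamma_{q'}},\qquad \Gamma_{q'}\ge(1-\alpha)\Gamma_q.
$$

Along the bridge to $a$,

$$
\mathbb E|X_t-tm|^2=t^2(a-m)^2+t(1-t)\le\Gamma_q(t)\{1+(a-m)^2/q\}.
$$

The claim follows from $q^2\sum_jh_j/\Gamma_j^3\le1$. ∎

### C.2 Two Observations on the Test Problem

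Any Gaussian vector $A$ satisfies $\mathbb E|A|^4\le3(\mathbb E|A|^2)^2$. By the Paley–Zygmund inequality, $|A|^2\ge\frac12\mathbb E|A|^2$ with probability at least $1/12$. For a Gaussian iterate and $A\sim\pi_k$, this gives

$$
G_k=H\,\mathbb E\min\{1,|A|^2/2\}\ge\frac H{48}\min\{1,\mathbb E|A|^2\}. \tag{C.3}
$$

Next, the tilt and the Euler sampler act coordinatewise on product Gaussians. Let the first coordinate of $\pi_k$ be $\mathcal N(m_k,q_k)$, with $m_k\in[0,1]$ and $q_k\le1$. The other coordinates will always be centered. After the tilt, the first coordinate is $\mathcal N(\bar m_k,\bar q_k)$, where

$$
\frac1{\bar q_k}=\frac1{q_k}+\frac1\lambda,\qquad \bar m_k=\Big(1-\frac{\bar q_k}\lambda\Big)m_k.
$$

In particular, $q_k/2\le\bar q_k<q_k$.

In every construction, the fitted drift is that of a Gaussian with mean $m_{k+1}e_1$, where

$$
m_{k+1}=\min\{1,\bar m_k+x_k\},\qquad x_k\ge0.
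$$

Its initial value lies in $\mathcal K$, so the projection in Algorithm 1 is inactive. If $M\in[0,1]$ and $x_k\ge M\bar q_k/\lambda$, then

$$
M-m_{k+1}\le(1-\bar q_k/\lambda)(M-m_k). \tag{C.4}
$$

### C.3 Proof of Theorem 4.3

In parts (i) and (ii), we have $\delta\le1$ and $e^\delta-1\le2\delta$. Condition (4.1) gives $\tau\le1/(99T^2)$, and $h_*\le2\delta\tau$.

**Part (i).** Put $\alpha=\sigma/10$, so that $\delta\le\alpha/2$. In the first coordinate, fit the variance $q_k'=(1-\alpha)\bar q_k$ and take $x_k=\alpha\sqrt{q_k'}$. Fit the other coordinates exactly.

Let $\chi=(a_1-\bar m_k)/\sqrt{\bar q_k}$, which is standard normal under $\bar\pi_{k+1}$. Lemma 5.5(c) gives

$$
\mathcal E_k\le2\alpha^2+\frac{2\alpha^2}{(1-\alpha)^2}(1+\chi^2)\le\frac{\sigma^2}{20}(1+\chi^2).
$$

Hence $\int e^{\mathcal E_k/\sigma^2}\mathrm d\bar\pi_{k+1}\le e^{1/20}(9/10)^{-1/2}<2$, so the error is $\sigma$-sub-Gaussian.

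By Lemma 5.5(a),

$$
q_{k+1}\le(1+\delta)(1-\alpha)q_k+h_*\le(1-\alpha/2)q_k+h_*.
$$

Thus $\limsup_kq_k\le2h_*/\alpha\le2\tau$. Since $\alpha\ge2/T$, all large $k$ satisfy $\bar q_k\le\alpha^2(1-\alpha)$. For these $k$ we have $x_k\ge\bar q_k$, so (C.4) holds with $M=1$.

Each $q_{k+1}$ is at least the length of the last step of its grid. These lengths are positive and i.i.d., so $\sum_k\bar q_k=\infty$ almost surely. Therefore $m_k\to1$, and (C.3) proves part (i).

In the remaining parts, fit all variances exactly and take $x_k=\varepsilon\sqrt{\bar q_k}$. The iterates are $\mathcal N(m_ke_1,q_kI)$, and the errors are uniformly $\varepsilon$ by Lemma 5.5(c). Suppose $0<q_-\le q_k\le q_+$ for all $k$. Then (C.4) holds with $M=\min\{1,\lambda\varepsilon/\sqrt{q_+}\}$, and (C.3) gives

$$
\liminf_kG_k\ge\frac H{48}\min\Big\{1,\ dq_-+\frac{\lambda^2\varepsilon^2}{q_+}\Big\}. \tag{C.5}
$$

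**Part (ii).** We show by induction that $\lambda\delta/32\le q_k\le3\lambda\delta$. Recall that $q_0=\lambda\delta\le1$.

If $\bar q_k>1/3$, then $q_{k+1}>1/3\ge\lambda\delta/32$. Otherwise Lemma 5.5(a) gives

$$
\frac1{q_{k+1}}\le\frac{32/(\lambda\delta)+1/\lambda}{1+\delta/32}=\frac{32}{\lambda\delta}.
$$

For the upper bound, $\bar q_k\ge\lambda\delta/33\ge\tau$, so $q_{k+1}\le(1+3\delta)\bar q_k$. Hence

$$
\frac1{q_{k+1}}\ge\frac{1/(3\lambda\delta)+1/\lambda}{1+3\delta}=\frac1{3\lambda\delta}.
$$

Now apply (C.5).

**Part (iii).** Take $m_0=0$ and $q_0=\sqrt{\lambda/T}\le1/2$. The map $q\mapsto\bar q=q-q^2/(\lambda+q)$ is increasing.

If $q_k\le2q_0$, then $\bar q_k\le2q_0-2/T$. Lemma 5.5(b) gives $q_{k+1}\le2q_0$.

If $q_k\ge q_0/2$, then $\bar q_k\ge y$, where $y=q_0/2-1/(4T)\in[0,1/4]$. The map $q\mapsto q+(1-q^2)/(2T)$ is increasing on $[0,1]$, so

$$
q_{k+1}\ge y+\frac{1-y^2}{2T}\ge\frac{q_0}2.
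$$

Apply (C.5) with $q_-=q_0/2$ and $q_+=2q_0$.

Under exact simulation, $1/q_k=1/q_0+k/\lambda$. Thus $\bar q_k\to0$ and $\sum_k\bar q_k=\infty$. Eventually (C.4) holds with $M=1$, so $m_k\to1$, and (C.3) applies.

**Part (iv).** Let $\omega=\min\{1,\lambda\varepsilon\sqrt d\}$, which we may assume is positive. Take $q_0=\omega/d$ and $m_0=\sqrt\omega$. The variance update is a fixed nondecreasing map, so $(q_k)$ is monotone.

If $(q_k)$ is nondecreasing, then $dq_k\ge\omega$ for all $k$. If it is nonincreasing, then $\lambda\varepsilon/\sqrt{\bar q_k}\ge\sqrt\omega$. In that case (C.4) with $M=\sqrt\omega$ gives $m_k^2\ge\omega$ for all $k$. In both cases, (C.3) gives $G_k\ge H\omega/48$. ∎

### C.4 Proof of Theorem 4.4

Here $\rho=e^{-\delta/2-4\theta}$, $\delta^2\le8\theta$, and $\theta\le1/8$. Therefore

$$
\rho\,\frac{1+e^\delta}2=e^{-4\theta}\cosh(\delta/2)\le e^{-4\theta+\delta^2/8}\le e^{-3\theta}\le1-\theta.
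$$

Lemma 5.5(a) gives $q_{k+1}\le(1-\theta)q_k+h_*$, and hence $\sum_{j<k}q_j\le(q_0+kh_*)/\theta$. With exact drifts,

$$
m_k=\prod_{j<k}\Big(1+\frac{q_j}\lambda\Big)^{-1}\ge\exp\Big\{-\frac{q_0+kh_*}{\lambda\theta}\Big\}.
$$

The first claim follows from (C.3).

If $q_0=h_*$, then $q_k\le h_*/\theta$ for all $k$. Take $x_k=\varepsilon\sqrt{\bar q_k}$. The hypothesis on $\varepsilon$ makes (C.4) hold with $M=1$, so $m_k=1$ for all $k$. Apply (C.3) again. ∎

## References

Agarwal, A., Kakade, S. M., Lee, J. D., and Mahajan, G. (2021). On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR* 22.

Benton, J., De Bortoli, V., Doucet, A., and Deligiannidis, G. (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*.

Cen, S., Cheng, C., Chen, Y., Wei, Y., and Chi, Y. (2022). Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research* 70.

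Chen, F., Chewi, S., Daskalakis, C., and Rakhlin, A. (2026). High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.

Conforti, G., Durmus, A., and Gentiloni Silveri, M. (2025). KL convergence guarantees for score diffusion models under minimal data assumptions. *SIAM J. Math. Data Sci.* 7.

Cranley, R., and Patterson, T. N. L. (1976). Randomization of number theoretic methods for multiple integration. *SIAM J. Numer. Anal.* 13.

Föllmer, H. (1986). Time reversal on Wiener space. In *Stochastic Processes: Mathematics and Physics*, Lecture Notes in Mathematics 1158.

Freund, Y., and Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.* 55.

Ho, J., Jain, A., and Abbeel, P. (2020). Denoising diffusion probabilistic models. *NeurIPS*.

Huang, A., Jiang, N., Kakade, S. M., Malladi, S., Krishnamurthy, A., and Foster, D. J. (2026). A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467.

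Hurault, S., Moreau, T., and Peyré, G. (2026). Geometry-aware discretization error of diffusion models. arXiv:2605.08392.

Jiao, Y., Kang, L., Yang, J. Z., and Ying, J. (2026). Schrödinger–Föllmer actor–critic: Diffusion policy improvement with finite-sample analysis. arXiv:2609.33239.

Khelifa, N. B., Turner, R. E., and Venkataramanan, R. (2026). Recursively trained diffusion models: Limiting collapse distribution and spectral characterization. arXiv:2606.13796.

Kingma, D. P., Salimans, T., Poole, B., and Ho, J. (2021). Variational diffusion models. *NeurIPS*.

Koike, Y. (2026). Connections between the Föllmer process and the denoising diffusion probabilistic model. arXiv:2605.18040.

Lan, G. (2023). Policy mirror descent for reinforcement learning: Linear convergence, new sampling complexity, and generalized problem classes. *Math. Program.* 198.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49.

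Li, G., and Yan, Y. (2024). $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. arXiv:2409.18959.

Ma, H., Chen, T., Wang, K., Li, N., and Dai, B. (2025). Efficient online reinforcement learning for diffusion policy. *ICML*.

Nichol, A., and Dhariwal, P. (2021). Improved denoising diffusion probabilistic models. *ICML*.

Shen, R., and Lee, Y. T. (2019). The randomized midpoint method for log-concave sampling. *NeurIPS*.

Szita, I., and Lőrincz, A. (2006). Learning Tetris using the noisy cross-entropy method. *Neural Computation* 18.

Verdú, S. (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory* 56.

Yang, K. Y., and Wibisono, A. (2022). Convergence of the inexact Langevin algorithm in KL divergence with application to score-based generative models. arXiv:2211.01512.
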